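# Trimmed Partial Coherence and the Sample Complexity of Link Prediction over ARMA Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a network must be observed in order to decide whether two of its agents have become linked. The network is a Gaussian ARMA graphical model in which each row of the inverse spectrum has numerators and a common denominator of degree at most $n$. No bound is placed on stability margins, mixing times or condition numbers. Suppose that the old topology is known, its weights are not, and one candidate link is tested. Let $n\ge2$, and let the two agents be joined by a path and have smaller degree $d\ge5$. For every such topology we prove that the minimax record length for detecting a link of partial-coherence score $\kappa$ is $nd+nd^{1-1/(4n)}\kappa^{-2}$, up to one logarithmic factor. Both bounds come from a new similarity measure, the partial coherence with its most favorable frequencies removed. The same test locates all strong new links, with no further dependence on the old degrees, when the old model is known exactly and the update is a sparse pseudo-polynomial.

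## I. Introduction

Link prediction is the task of finding the connections that are forming in an evolving network. Its classical tools rank pairs of nodes using the old topology alone [2]. Alpago, Zorzi and Ferrante [1] proposed to use the time series produced by the agents as well. They describe the network by a dynamic graphical model [3]–[5], update a prior spectrum with the new data, and score each pair by its partial coherence. They prove that their estimator exists and is unique. Two basic questions remain: how many data are needed to recognize a new link, and how much does knowledge of the old network help?

For independent samples, the topology helps a great deal. A link can be tested by conditioning on any set of nodes that separates its endpoints [14]. In a tree, $O(\kappa^{-2})$ samples therefore detect a partial correlation $\kappa$, whatever the degrees. One might expect the same for time series, since separation still implies conditional independence.

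We show that this expectation is wrong, and we determine what replaces it. Our models are ARMA graphical models of local order $n$ (Section II), with arbitrary memory and conditioning. Consider a known old topology with unknown weights, and one candidate link whose endpoints are joined by a path and have smaller degree $d$. For $n\ge2$ and $d\ge5$, the minimax record length for detecting a score $\kappa$ is

$$
nd+\frac{n\,d^{\,1-1/(4n)}}{\kappa^2}, \tag{1}
$$

up to a factor $O(\log(nd/\kappa))$ (Theorem 3). This holds for each topology separately. To this accuracy, separators and common neighbors are irrelevant, and a tree is as hard as a dense graph.

Formula (1) follows from two results on individual links. Let $\mathcal T(t)$ be the integral of the squared partial coherence after the fraction $t$ of frequencies on which it is largest has been discarded.

- One test detects every link with $N\mathcal T(Cnd/N)\ge Cn\log N$ (Theorem 1).
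- Suppose that $n\ge2$, that the endpoints are connected, and that $d$ exceeds an absolute constant. Then every autoregressive link with $N\mathcal T(cnd/N)\le c$ can be hidden from any test by the choice of the other weights (Theorem 2).

In the second result, the neighbors of the two agents act as lightly damped resonators. An arbitrarily weak old path synchronizes them, and over a finite record they imitate a direct link.

Exact knowledge of the old *model* removes this obstruction. If the inverse spectrum changes by a pseudo-polynomial with at most $s$ off-diagonal entries per row, then $N\ge C\kappa^{-2}[s(n+\log m)+n\log N]$ samples locate all new links of score at least $\kappa$ among $m$ agents, with no false ones (Corollary 1). This quantifies the thesis of [1] that a model is worth more than a topology.

Earlier guarantees and limits for time-series graphs [6]–[9], and for their changes [10], rest on spectral bounds or on decay of dependence. Conditioning assumptions have been removed for independent samples [11], and mixing assumptions for a static model observed through Glauber dynamics [12], [13]. Tests of a given static graph are studied in [14]–[16]. To our knowledge, these works give neither a guarantee for ARMA graphical models that is uniform in the poles and zeros, nor a matching lower bound for each topology. Our test follows the principle of uniform pairwise comparisons of [17], [18]. Our lower bound uses the column selection theorem of [21].

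Section II fixes the notation, and Section III defines the problem and the test. Sections IV and V prove the two results on individual links. Section VI derives (1), and Section VII concludes.

## II. Notation and Background

### A. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and TV for total variation. Integrals $\int f$ and measures $|E|$ on the unit circle refer to $d\theta/2\pi$.

Let $\mathcal P_n$ be the space of pseudo-polynomials $a=\sum_{|k|\le n}a_ke^{-\mathrm ik\theta}$ with real coefficients, and let $\mathcal P_n^+$ be its strictly positive elements. Filtering is written $(a*x)(t)=\sum_ka_kx(t-k)$. Vectors of length $N$ are identified with polynomials of degree less than $N$. For an even function $f$, $T_N(f)$ is the Toeplitz matrix of the form $z\mapsto\int|z|^2f$.

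For continuous $f\ge0$, define the decreasing rearrangement and the *trimmed integral*

$$
f^\downarrow(t)=\sup\{\eta:|\{f\ge\eta\}|\ge t\},\qquad \mathcal T_f(t)=\int_t^1f^\downarrow(s)\,ds,
$$

with $\mathcal T_f(t)=0$ for $t\ge1$. Note that $|\{f>f^\downarrow(t)\}|\le t\le|\{f\ge f^\downarrow(t)\}|$.

We use three published facts.

**(F1)** [19] If $\xi$ is standard Gaussian and $A$ is symmetric, then $|\xi^\top A\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|x)$ with probability at least $1-2e^{-x}$.

**(F2)** [20] Any $s$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $(Cs\Delta)^k$ sign patterns in $\{-,0,+\}^s$.

**(F3)** [21] Let $X$ be a real matrix with squared singular values $\lambda_1\ge\lambda_2\ge\cdots$, and let $r\ge k\ge1$. The orthogonal projection $\Pi$ onto the span of some $r$ or fewer columns of $X$ satisfies $\|X-\Pi X\|_F^2\le\frac{r+1}{r+1-k}\sum_{l>k}\lambda_l$.

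### B. Preliminaries on Graphical Models

Let $y$ be a centered stationary Gaussian process in $\mathbb R^m$ with continuous positive definite spectrum $\Phi$, and put $K=\Phi^{-1}$. The series $y_i$ and $y_j$ are conditionally independent given all the others exactly when $K_{ij}=0$ [3]. The squared partial coherence and the score of the pair are

$$
g=\frac{|K_{ij}|^2}{K_{ii}K_{jj}}\in[0,1),\qquad G_{ij}=\Big(\int g\Big)^{1/2}.
$$

Thus $G_{ij}$ is the $L^2$ norm of the coherence between the two residual series, which is the interpretation of the score given in [1].

A model has *local order* $n\ge1$ if for each row $h$ there is $q_h\in\mathcal P_n^+$ such that

$$
P_{hk}:=q_hK_{hk}\in\mathcal P_n\qquad\text{for all }k.
$$

Taking every $q_h=1$ gives the AR($n$) models of [4], and a common $q_h$ gives the ARMA models of [5]. The models of [1] have $K=\Psi^{-1}+Q$. If $\Psi$ has local order $n_1$ and $Q$ has entries in $\mathcal P_{n_2}$, then $K$ has local order $n_1+n_2$.

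Write $y_{-i}$ for the entire histories of all series other than $y_i$, and define $y_{-ij}$ likewise. The cross-spectrum of $K*y$ and $y$ is the identity. Hence

$$
y_i=\bar y_i+\varepsilon_i,\qquad \bar y_i=-\sum_{k\ne i}(K_{ik}/K_{ii})*y_k, \tag{2}
$$

where $\varepsilon_i$ is independent of $y_{-i}$ and has spectrum $1/K_{ii}$. Given $y_{-ij}$, the series $y_j$ has residual spectrum $1/((1-g)K_{jj})$. Consequently $\bar y_i$ has residual spectrum

$$
\frac{g}{(1-g)K_{ii}}. \tag{3}
$$

## III. Positive Link Prediction from a Finite Record

Let $\Omega_\sigma$ be the support of the old network, diagonal included. Fix $(i,j)\notin\Omega_\sigma$, and let $d$ be the smaller of the two old degrees.

**Problem 1.** We observe $y(1),\dots,y(N)$ from a model of local order $n$, with $K$ vanishing outside $\Omega_\sigma\cup\{(i,j),(j,i)\}$. Find the least $N$ for which some test distinguishes $K_{ij}=0$ from $G_{ij}\ge\kappa$, with both error probabilities at most $1/4$ for all such models.

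We call this number $N_{\rm ARMA}$. Restricting both hypotheses to AR($n$) models gives $N_{\rm AR}\le N_{\rm ARMA}$.

**Example 1.** Let $i$ and $j$ have one common neighbor $h$ and $d-1$ private leaves each. For a white process, marginalizing the leaves preserves $K_{ij}$ and can only decrease $K_{ii}$ and $K_{jj}$. The sample partial correlation given $y_h$ therefore detects the link from $O(\kappa^{-2})$ samples. For AR(2) models on the same tree, Theorem 3 will show that order $d+d^{7/8}\kappa^{-2}$ samples are necessary.

### A. Prior Information

We describe prior knowledge by a finite family $\mathcal F$ of real linear spaces of rows $(p_k)_{k\ne i,j}$, with $p_k\in\mathcal P_n$. Each space has dimension at most $D$. A model is *compatible* with $\mathcal F$ if its row $(P_{ik})_{k\ne i,j}$ lies in one of these spaces.

In Problem 1, we may assume that $i$ has degree $d$. A single space then suffices, with $D=(2n+1)d$.

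### B. The Test

Assume $N>2n$, and let $x,x_j\in\mathbb R^N$ be the records of $y_i,y_j$. For $a\in\mathcal P_n$, let $A_a$ be the matrix of the map $x\mapsto((a*x)(t))_{n<t\le N-n}$. If $a\ne0$, this map is onto and has a kernel of dimension $2n$. We put $A_a^+=A_a^\top(A_aA_a^\top)^{-1}$.

For $F\in\mathcal F$, the data determine the space

$$
\mathcal Z_F=\Big\{\Big(\sum_{k\ne i,j}(p_k*y_k)(t)\Big)_{n<t\le N-n}:(p_k)\in F\Big\}.
$$

A *candidate* is a tuple $\vartheta=(F,a,q,b)\in\mathcal F\times\mathcal P_n^+\times\mathcal P_n^+\times\mathcal P_n$. It is *null* if $b=0$. We associate with it

$$
\Sigma=T_N(q/a),\qquad \mu=-A_a^+A_bx_j,\qquad \mathcal N=\{z:A_az\in\mathcal Z_F\}.
$$

Note that $\dim\mathcal N\le D+2n$. The true candidate has $(a,q,b)=(P_{ii},q_i,P_{ij})$ and a space $F$ containing the true row. For this candidate, (2) gives

$$
x=\bar x+\Sigma^{1/2}\xi,\qquad \bar x-\mu\in\mathcal N. \tag{4}
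$$

Here $\bar x$ is the record of $\bar y_i$, and $\xi$ is standard Gaussian and independent of $y_{-i}$.

Now take a candidate $\vartheta$ and a null candidate $\vartheta'$, whose objects we mark with primes. Let the columns $u_l$ of $U$ be a basis of $(\mathcal N+\mathcal N')^\perp$ such that

$$
U^\top(\Sigma+\Sigma')U=I,\qquad U^\top\Sigma U=\operatorname{diag}(c_l),\quad 0<c_l<1.
$$

Define

$$
H=UU^\top,\quad M=H(\Sigma'-\Sigma)H,\quad J_1=\mu^\top H\mu,\quad J_2=\sum_l(1-2c_l)^2,
$$

$$
\psi(\vartheta,\vartheta')=2\mu^\top Hx-x^\top Mx+\operatorname{tr}(M\Sigma')-\tfrac12(J_1+J_2).
$$

Given $\alpha\in(0,1)$, put $L=n\log N+\log(|\mathcal F|/\alpha)$. The test declares a link when

$$
\inf_{\vartheta'\text{ null}}\ \sup_{\vartheta}\ \psi(\vartheta,\vartheta')>C_0L, \tag{5}
$$

where $C_0$ is a sufficiently large absolute constant.

**Remark 1.** Restricting to $(\mathcal N+\mathcal N')^\perp$ eliminates exactly both the old weights and the unobserved past and future of the other agents. Only $O(n)$ continuous parameters are searched. This is why $D$ does not appear in $L$.

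## IV. Detection Guarantees

We first relate the trimmed integral to Toeplitz matrices. We then control the fluctuations of $\psi$ uniformly in the candidates.

**Lemma 1.** Let $\phi>0$ and $\chi\ge0$ be even and continuous. Suppose that $|h|^2\phi$ and $|h|^2\chi\phi$ belong to $\mathcal P_{3n}$ for some nonzero polynomial $h$ of degree at most $3n$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $T_N(\phi)^{-1}T_N(\chi\phi)$. Then, for every integer $k\ge4n$,

$$
N\,\mathcal T_\chi\Big(\frac{k+4n}N\Big)\le\sum_{l>k}\lambda_l\le N\,\mathcal T_\chi\Big(\frac{k-4n}N\Big).
$$

*Proof.* We use the classical comparison with circulant matrices. Let $z=hu$, where $u$ is a complex polynomial of degree less than $N-3n$. Both $|z|^2\phi$ and $|z|^2\chi\phi$ are trigonometric polynomials of degree less than $N$. Their integrals therefore equal their averages over any grid of $N$ equally spaced points.

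Let $l+3n\le N$ and $\eta=\chi^\downarrow((l+3n)/N)$. Averaging over rotations gives a grid with at least $l+3n$ points in $\{\chi\ge\eta\}$. The polynomials $u$ vanishing at its other points form a space of dimension at least $l$. On this space the Rayleigh quotient is at least $\eta$, so $\lambda_l\ge\eta$.

Next let $l>3n+1$ and $\eta=\chi^\downarrow((l-1-3n)/N)$. Some grid has at most $l-1-3n$ points in $\{\chi>\eta\}$. The polynomials $u$ vanishing there form a space of dimension at least $N-l+1$, so $\lambda_l\le\eta$.

Sum these bounds over $l>k$ and use the monotonicity of $\chi^\downarrow$. ∎

Call a family of vectors in $\mathbb R^N$, or of $N\times N$ matrices, *tame* if it lies in the closure of a union of at most $|\mathcal F|$ images of rational maps, each with at most $Cn$ variables and degree at most $N^C$. The coefficients of the maps are unrestricted.

**Lemma 2.** Consider a tame family of vectors $v$ and a tame family of symmetric matrices $A$ with $\|A\|\le1$. If $\xi$ is standard Gaussian, then with probability at least $1-\alpha/2$, all members satisfy

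$$
|v^\top\xi|\le C|v|\sqrt L,\qquad|\xi^\top A\xi-\operatorname{tr}A|\le C(\|A\|_F\sqrt L+L).
$$

*Proof.* For each entry $f_1/f_2$ of one of the rational maps, consider $f_2$ and the polynomials $f_1-tf_2$ with $t\in N^{-3}\mathbb Z\cap[-2,2]$. Their signs locate the entry to within $N^{-3}$ whenever it lies in $[-2,2]$. By (F2), the matrix family has a Frobenius net of radius $3N^{-2}$ and size at most $e^{CL}$.

Apply (F1) to every point of the net and to the identity. The latter gives $|\xi|^2\le C(N+L)$, so passing from the net to the whole family costs at most $CL$. For nonzero vectors, apply the matrix bound to the tame family $vv^\top/|v|^2$. ∎

**Lemma 3.** Fix the data of all agents other than $i$, and fix one of $\vartheta,\vartheta'$. As the other varies, every fixed polynomial expression of bounded degree in $\mu,\Sigma,\Sigma',H$ ranges over a tame family.

*Proof.* Write $a=|h|^2$ with $h$ outer of degree at most $n$. Since $h\cdot(q/a)=q/\bar h$, the Fourier coefficients of $q/a$ satisfy a linear recursion of order $n$ beyond lag $n$. The entries of $\Sigma$ are therefore polynomials of degree at most $N$ in $n$ recursion coefficients and $n+1$ initial values.

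The vector $\mu$ is rational in $(a,b)$. Let $\Pi_F$ be the orthogonal projection onto $\mathcal Z_F$. The positive semidefinite matrix

$$
Y=I-A_a^+A_a+A_a^+\Pi_F(A_a^+)^\top
$$

is rational in $a$ and has range $\mathcal N$. Finally,

$$
H=\lim_{t\to\infty}\big(\Sigma+\Sigma'+t(Y+Y')\big)^{-1}.
$$

Treat $t$ as one more variable. By Cramer's rule, all degrees are at most $N^C$. ∎

These lemmas give the detection guarantee.

**Theorem 1.** Consider any model of local order $n$ compatible with $\mathcal F$. If $K_{ij}=0$, the test (5) declares a link with probability at most $\alpha$. If

$$
N\,\mathcal T_g\Big(\frac{2D+8n}{N}\Big)\ge C\Big(n\log N+\log\frac{|\mathcal F|}\alpha\Big), \tag{6}
$$

it declares a link with probability at least $1-\alpha$.

*Proof.* All the families below are tame by Lemma 3.

*False alarms.* Let $\vartheta'$ be the true candidate, and condition on $y_{-i}$. By (4),

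$$
\psi=2v^\top\xi-(\xi^\top A\xi-\operatorname{tr}A)-\tfrac12(J_1+J_2),
$$

where $v=\Sigma'^{1/2}H\mu$ and $A=\Sigma'^{1/2}M\Sigma'^{1/2}$. We have $M=U\operatorname{diag}(1-2c_l)U^\top$ and $\|\Sigma'^{1/2}U\|\le1$. Hence $|v|^2\le J_1$, $\|A\|\le1$ and $\|A\|_F^2\le J_2$. By Lemma 2, with probability at least $1-\alpha/2$ every $\vartheta$ satisfies

$$
\psi\le C\sqrt{(J_1+J_2)L}+CL-\tfrac12(J_1+J_2)\le C_0L.
$$

*Detection.* Now let $\vartheta$ be the true candidate. By (4),

$$
\psi=2J_1-\mu^\top M\mu+J_2-\tfrac12(J_1+J_2)+2v^\top\xi-(\xi^\top A\xi-\operatorname{tr}A),
$$

where $v=\Sigma^{1/2}(H-M)\mu$ and $A=\Sigma^{1/2}M\Sigma^{1/2}$. Here $\mu^\top M\mu\le J_1$, $|v|^2\le4J_1$, $\|A\|\le1$ and $\|A\|_F^2\le J_2$. Thus, with probability at least $1-\alpha/2$,

$$
\psi\ge\tfrac14(J_1+J_2)-CL\qquad\text{for every null }\vartheta'. \tag{7}
$$

It remains to bound $J_1+J_2$ from below. Condition on $y_{-ij}$, which fixes $H$ as a function of $\vartheta'$. Put $\Xi=T_N(g/K_{ii})$, so that $\Xi\le\Sigma$. By (3), the conditional covariance of $\bar x$ dominates $\Xi$. We may therefore represent $\bar x$ as $x_0+\Xi^{1/2}\xi'$, with $\xi'$ standard Gaussian and independent of $(x_0,y_{-ij})$. Condition on $x_0$ as well. Then

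$$
J_1=\bar x^\top H\bar x=x_0^\top Hx_0+2v^\top\xi'+\xi'^\top A\xi',
$$

where now $v=\Xi^{1/2}Hx_0$ and $A=\Xi^{1/2}H\Xi^{1/2}$. We have $|v|^2\le x_0^\top Hx_0$ and $0\le A\le I$, so $\|A\|_F^2\le\operatorname{tr}A$. By Lemma 2, with probability at least $1-\alpha/2$,

$$
J_1\ge\tfrac12\operatorname{tr}(H\Xi)-CL\qquad\text{for every null }\vartheta'. \tag{8}
$$

The vectors $u_l/\sqrt{c_l}$ are $\Sigma$-orthonormal, and there are at least $N-2D-4n$ of them. Each quotient $u_l^\top\Xi u_l/c_l$ is at most one. At most $4J_2$ indices have $c_l<1/4$. Let $\lambda_l$ be the eigenvalues of $\Sigma^{-1}\Xi$. Ky Fan's minimum principle gives

$$
\operatorname{tr}(H\Xi)\ge\frac14\sum_l\frac{u_l^\top\Xi u_l}{c_l}-J_2\ge\frac14\sum_{l>2D+4n}\lambda_l-J_2. \tag{9}
$$

Since $g=P_{ij}P_{ji}/(P_{ii}P_{jj})$, Lemma 1 applies with $\phi=q_i/P_{ii}$, $\chi=g$ and $|h|^2=P_{ii}^2P_{jj}$. Combining it with (7)–(9), we find

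$$
\inf_{\vartheta'}\psi(\vartheta,\vartheta')\ge\frac N{32}\,\mathcal T_g\Big(\frac{2D+8n}N\Big)-CL.
$$

Under (6), the right side exceeds $C_0L$. ∎

The theorem also covers many new links at unknown positions.

**Corollary 1.** Let $s\ge1$, and assume one of the following.

(a) $K=\Psi^{-1}+Q$, where $\Psi$ is known, has local order $n_1$, and has inverse supported on $\Omega_\sigma$. The matrix $Q$ has entries in $\mathcal P_{n-n_1}$, with at most $s$ nonzero off-diagonal entries per row.

(b) The model has local order $n$ and an unknown graph of maximum degree $s$, and $\Omega_\sigma$ is the diagonal.

Suppose that

$$
N\ge C\kappa^{-2}\big[s(n+\log m)+n\log N+\log(1/\alpha)\big].
$$

Then, with probability at least $1-\alpha$, the tests (5) report every link outside $\Omega_\sigma$ with score at least $\kappa$, and no pair with $K_{ij}=0$.

*Proof.* For each set of at most $s$ nodes other than $i,j$, take the space of rows supported on that set. In case (a), adjoin the known row $(q_i(\Psi^{-1})_{ik})_{k\ne i,j}$. This gives $D\le(2n+1)s+1$ and $|\mathcal F|\le m^s$. Since $g\le1$, we have $\mathcal T_g(t)\ge G_{ij}^2-t$. Apply Theorem 1 to each pair at level $\alpha/m^2$. ∎

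## V. Undetectable Links

We now show that the trimming in (6) cannot be avoided. Throughout this section, $n\ge2$, $d\ge5$, and $i,j$ are joined by a path in the old graph. Put

$$
R=\lfloor n/2\rfloor\lfloor(d-1)/4\rfloor\ge nd/24,\qquad k_0=\lfloor R/4\rfloor.
$$

Fix a $2\times2$ matrix $B$ with entries in $\mathcal P_n$, positive definite on the circle and with $B_{12}\ne0$. Let $B_\circ$ be its diagonal part.

The *risk* of a test is the sum of two suprema. The first is its false-alarm probability over the AR($n$) null models of Problem 1. The second is its miss probability over those AR($n$) models of Problem 1 whose $\{i,j\}$ block of $K$ equals $B$.

The next lemma says that the old network can erase any $R$ frequencies from the record.

**Lemma 4.** Let $N\ge2R$. Let $\theta_1,\dots,\theta_R\in(0,\pi)$ be distinct points at which $B_{12}$ does not vanish. Let $\mathcal V\subset\mathbb R^N$ be the space of polynomials vanishing at every $e^{\pm\mathrm i\theta_s}$. Take $N$ samples of a bivariate process with spectrum $B_\circ^{-1}$, respectively $B^{-1}$, and let $\mathbb P_0$, respectively $\mathbb P_1$, be the law of their orthogonal projection onto $\mathcal V\times\mathcal V$. Then every test has risk at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)$.

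*Proof.* The risk is at least one minus the total variation distance between any mixture of nulls and any mixture of alternatives. We construct mixtures depending on parameters $\epsilon,\rho,\Delta,\Lambda$. We then let $\epsilon\to0$, $\rho\to\infty$, $\Delta\to\infty$ and $\Lambda\to\infty$, in this order. Constants in $O(\cdot)$ may depend on everything except $\epsilon$ and $\theta$.

*Step 1: the networks.* A shortest path from $i$ to $j$ contains just one neighbor of each. We can therefore choose, off this path, $2\lfloor(d-1)/4\rfloor$ disjoint pairs $(k,k')$ with $k$ adjacent to $i$ and $k'$ adjacent to $j$. We call these nodes *resonators*. Half of the pairs have type 1, and the others have type 2.

Choose further frequencies $\theta_{R+s}$ close to $\theta_s$, with all $2R$ frequencies distinct. Assign $\nu=\lfloor n/2\rfloor$ frequencies to each pair, giving the first $R$ to type 1 and the others to type 2. For each pair, set

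$$
h_k=h_{k'}=\prod_{s\text{ assigned to }(k,k')}(2\cos\theta-2\cos\theta_s),
$$

and let $\omega_s=|\partial_\theta h_k(\theta_s)|>0$. Let $v_s$ be the first or the second column of $B(\theta_s)^{-1}$, according to the type. The formula for a $2\times2$ inverse shows that in both cases

$$
\beta_s:=-B_{12}(\theta_s)\,\bar v_{s1}v_{s2}>0.
$$

Take invertible complex matrices $\Gamma_s=\operatorname{diag}(\gamma_{s1},\gamma_{s2})$, to be randomized later. On $\{i,j\}$ and the resonators, consider the inverse spectrum

$$
\begin{pmatrix}B_\epsilon&-\epsilon P\\-\epsilon P^*&\operatorname{diag}(h_k^2+\epsilon^2r_k+\epsilon^4\tilde r_k)\end{pmatrix}. \tag{10}
$$

The columns of $P$ belonging to a pair are $(p_k,0)^\top$ and $(0,p_{k'})^\top$. We choose $p_k,p_{k'}\in\mathcal P_n$ by interpolation at the $2\nu$ points $\pm\theta_s$ of that pair, as follows.

- *Null.* Take $B_\epsilon=B_\circ+\epsilon^2\rho(B-B_\circ)+O(\epsilon^3)$, with $p_k(\theta_s)=B_{11}(\theta_s)v_{s1}\gamma_{s1}$ and $p_{k'}(\theta_s)=B_{22}(\theta_s)v_{s2}\gamma_{s2}$.
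- *Alternative.* Take $B_\epsilon=B$. For type 1, set $p_k(\theta_s)=\gamma_{s1}$ and $p_{k'}=0$. For type 2, set $p_k=0$ and $p_{k'}(\theta_s)=\gamma_{s2}$.

Under the null, (10) arises by marginalizing the interior of the path, so that $K_{ij}=0$ in the full model. To see this, give the $w\ge1$ interior nodes unit diagonal. Give every path edge except the first the weight $-t$, where $t^w=\sqrt\epsilon$, and let $W$ be the resulting interior block. Give the first edge the weight $\epsilon^{3/2}\rho\det(W)B_{12}$.

The Schur complement then has $(i,j)$ entry $\epsilon^2\rho B_{12}$. Its $(i,i)$ entry changes by $O(\epsilon^3)$. Its $(j,j)$ entry changes by a constant, which we compensate in $K_{jj}$. All unused nodes are independent unit white noises. Under the alternative, so are the interior nodes of the path.

*Step 2: positivity.* Write $B_0=\lim_{\epsilon\to0}B_\epsilon$ and $\Theta=\operatorname{diag}(h_k)$. The Schur complement of (10) on the resonators is

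$$
S=\Theta^2+\epsilon^2S_1+\epsilon^4S_2+O(\epsilon^5),\qquad S_1=\operatorname{diag}(r_k)-P^*B_0^{-1}P.
$$

By Hermite interpolation, choose $r_k$ to be a polynomial in $\cos\theta$ of degree less than $2\nu$ such that $(S_1)_{kk}$ has a double zero at every frequency of $k$. Under both hypotheses $(S_1)_{kk'}=0$, and no third resonator is coupled through $S_1$ to both $k$ and $k'$.

Near $\theta_s$, eliminate all resonators except the pair assigned to $\theta_s$. The eliminated block is uniformly positive definite there. What remains is

$$
h_k^2I_2+\epsilon^4\Upsilon_s+O\big(\epsilon\,(|\theta-\theta_s|^2+\epsilon^4)\big), \tag{11}
$$

for a constant Hermitian matrix $\Upsilon_s$. Its $(1,2)$ entry is $(S_2)_{kk'}(\theta_s)$. This equals $-\rho\beta_s\bar\gamma_{s1}\gamma_{s2}$ under the null and zero under the alternative. Its diagonal can be prescribed freely, by taking the $\tilde r_k$ to be polynomials in $\cos\theta$ of degree less than $\nu$. We choose

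$$
\Upsilon_s=\Big(\frac{\Gamma_s^*V_s^{-1}\Gamma_s}{2\omega_s}\Big)^2,\qquad
V_s=\begin{cases}\Lambda\mathbf 1\mathbf 1^\top+\eta_sI_2&\text{under the null},\\ \Lambda I_2&\text{under the alternative}.\end{cases}
$$

Under the null, this matrix has the required off-diagonal entry exactly when

$$
\frac{\eta_s^2(2\Lambda+\eta_s)^2}{\Lambda(\Lambda+\eta_s)}=\frac{|\gamma_{s1}|^2+|\gamma_{s2}|^2}{4\omega_s^2\beta_s\rho}. \tag{12}
$$

The left side increases from $0$ to $\infty$, so (12) determines $\eta_s>0$.

Since $\Upsilon_s>0$, (11) shows that $S$ dominates a fixed positive multiple of $\Theta^2+\epsilon^4I$ near $\theta_s$ when $\epsilon$ is small. The same holds near $-\theta_s$ by conjugation, and elsewhere because $S\to\Theta^2$. Both constructions are therefore valid AR($n$) models. All these estimates are uniform when the $\Gamma_s$ range over a compact set of invertible diagonal matrices.

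*Step 3: the limit $\epsilon\to0$.* Let $y_{\rm res}$ be the resonator process, whose spectrum is $S^{-1}$. Substitute $\theta=\theta_s+\epsilon^2x$ in (11) and use dominated convergence. The spectral measure of $\epsilon y_{\rm res}$ converges to atoms at the points $\pm\theta_s$. The atom at $\theta_s$ is supported on the corresponding pair and equals

$$
\frac1{2\pi}\int_{\mathbb R}(\omega_s^2x^2I_2+\Upsilon_s)^{-1}dx=\frac{\Upsilon_s^{-1/2}}{2\omega_s}=\Gamma_s^{-1}V_s(\Gamma_s^*)^{-1}.
$$

Thus each rescaled pair converges to a sum of sinusoids $2\operatorname{Re}(Z_se^{\mathrm i\theta_st})$. The $Z_s\in\mathbb C^2$ are independent circular Gaussian vectors, and $\Gamma_sZ_s$ has covariance $V_s$.

The spectrum $\Theta S^{-1}\Theta$ is uniformly bounded and converges almost everywhere to $I$. Hence $\Theta*y_{\rm res}$ converges to unit white noise. This noise is independent of the $Z_s$ in the limit, by Cauchy–Schwarz on shrinking neighborhoods of the atoms. The interior nodes of the path also converge to independent unit white noise.

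The pair $(y_i,y_j)$ is the sum of $\epsilon(B_\epsilon^{-1}P)*y_{\rm res}$ and an independent process with spectrum $B_\epsilon^{-1}$. Its limit is

$$
e(t)+2\operatorname{Re}\sum_{s=1}^{2R}a_se^{\mathrm i\theta_st}, \tag{13}
$$

where $e$ has spectrum $B_0^{-1}$. Under the null, $a_s=\operatorname{diag}(v_s)\Gamma_sZ_s$. Under the alternative, $a_s$ is $v_s$ times the first or the second entry of $\Gamma_sZ_s$, according to the type.

The record of a resonator is in linear bijection with $\epsilon y_k(1),\dots,\epsilon y_k(2\nu)$ together with the values $(h_k*y_k)(t)$ for $\nu<t\le N-\nu$. This bijection depends neither on the hypothesis nor on the $\Gamma_s$. In the limit, the first $2\nu$ coordinates determine the amplitudes through an invertible Vandermonde matrix.

In these coordinates the limiting Gaussian law is nondegenerate, so the convergence holds in total variation. Apart from white noises common to both hypotheses, the observer sees $N$ samples of (13) and the vectors $Z_s$.

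*Step 4: hiding the amplitudes.* Draw all the $\gamma_{s1},\gamma_{s2}$ independently, with uniform argument and with log-modulus uniform on $[-\Delta,\Delta]$. Step 3 passes to these mixtures by dominated convergence.

Under the null, write $\Gamma_sZ_s=\zeta_s\mathbf 1+\sqrt{\eta_s}\,\xi_s$. Here $\zeta_s$ has variance $\Lambda$, $\xi_s$ is standard, and both are independent of the $\Gamma_s$. By (12), $\sqrt{\eta_s}$ is a smooth function of the fourth root of the right side, and it vanishes at zero. Hence $\sqrt{\eta_s}\to0$ in $C^1$, as a function of $\Gamma_s$ on compact sets, when $\rho\to\infty$.

Because $e$ is nondegenerate, replacing $a_s$ by $\zeta_sv_s$ has a vanishing cost in total variation. Moreover, for fixed $(\zeta_s,\xi_s)$ with $\zeta_s\ne0$, the map $\Gamma_s\mapsto Z_s$ converges in $C^1$ to the diffeomorphism $\Gamma_s\mapsto\zeta_s\Gamma_s^{-1}\mathbf 1$. By change of variables and Scheffé's lemma, the conditional law of $Z_s$ converges in total variation.

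Under both hypotheses we now have $a_s=\zeta_sv_s$, with independent circular Gaussian $\zeta_s$ of variance $\Lambda$. Each entry of $Z_s$ is $1/\gamma$ times a nonzero factor, and these factors and (13) are jointly independent of the $\gamma$'s. Multiplying $1/\gamma$ by a fixed $z\ne0$ changes its law by at most $|\log|z||/(2\Delta)$ in total variation. As $\Delta\to\infty$, the $Z_s$ thus become independent of (13), with the same law under both hypotheses. They can be discarded.

*Step 5: erasing the frequencies.* The sinusoidal term in (13) now has the same law under both hypotheses. Its record is Gaussian on a subspace $\mathcal S\subset\mathbb R^{2N}$, with covariance $\Lambda$ times a fixed nondegenerate one. As $\Lambda\to\infty$, every fixed translation within $\mathcal S$ becomes undetectable. The distance between the two laws therefore tends to the distance between their projections onto $\mathcal S^\perp$.

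Finally, let $\theta_{R+s}\to\theta_s$. The vectors $v_s,v_{R+s}$ tend to a basis of $\mathbb C^2$. Since $N\ge2R$, it follows that $\mathcal S^\perp\to\mathcal V\times\mathcal V$, and the distance tends to $\mathrm{TV}(\mathbb P_0,\mathbb P_1)$. ∎

It remains to choose which frequencies to erase.

**Theorem 2.** Let $n\ge2$ and $d\ge5$, and let $i,j$ be joined by a path. Let $B$ be as above, with entries in $\mathcal P_p$ for some $1\le p\le n$, and put $g=|B_{12}|^2/(B_{11}B_{22})$. Every test has risk at least $3/4$ if $N\le2R$, or if

$$
k_0\ge5p\qquad\text{and}\qquad N\,\mathcal T_g\Big(\frac{k_0-5p}N\Big)\le\frac1{32}. \tag{14}
$$

*Proof.* For $N=2R$ we have $\mathcal V=\{0\}$, so Lemma 4 gives risk at least one. The same then holds for shorter records. Assume now that $N>2R$ and that (14) holds, and put $\chi=g/(1-g)$.

For $b=1,2$, equip $\mathbb R^N$ with the squared norm $\int|z|^2/B_{bb}$, and consider the form

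$$
Q_b(z)=\int|z|^2\chi/B_{bb}.
$$

Consider the bivariate process with spectrum $B^{-1}$. By (2) and (3), given the whole of the other series, series $b$ has the same covariance as under $B_\circ^{-1}$. Its conditional mean has spectrum $\chi/B_{bb}$. Since $\mathbb P_0$ is a product law, the chain rule and the convexity of relative entropy give

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12\operatorname{tr}(Q_1|_{\mathcal V})+\tfrac12\operatorname{tr}(Q_2|_{\mathcal V}), \tag{15}
$$

where each trace is taken in the corresponding norm.

In finite dimensions, a mean lies in the convex hull of any set of full probability. Hence $Q_b$ is a finite positive combination of the squares of $\operatorname{Re}z(e^{\mathrm i\theta})$ and $\operatorname{Im}z(e^{\mathrm i\theta})$, with $\theta\in(0,\pi)$ and $B_{12}(\theta)\ne0$. In an orthonormal basis we can thus write $Q_b=XX^\top$, with one frequency attached to each column of $X$.

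Apply (F3) with $k=k_0$ and $r=2k_0$. It yields at most $2k_0$ frequencies. On the polynomials vanishing at these frequencies, the trace of $Q_b$ is at most $2\sum_{l>k_0}\lambda_l(Q_b)$. Take the frequencies selected for $b=1$ and for $b=2$, and add others until there are $R$. Shrinking $\mathcal V$ can only decrease the traces in (15).

Lemma 1 applies with $p$ in place of $n$, $\phi=1/B_{bb}$ and $|h|^2=B_{bb}\det B$. Therefore

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le2N\,\mathcal T_\chi\Big(\frac{k_0-4p}N\Big).
$$

By (14), $g^\downarrow\le1/32$ beyond $(k_0-5p+1)/N$, and there $\chi^\downarrow\le2g^\downarrow$. The relative entropy is thus at most $1/8$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/4$, and Lemma 4 completes the proof. ∎

**Remark 2.** Once $d$ exceeds an absolute constant, $k_0-5n\ge nd/200$. Theorems 1 and 2 then involve the same quantity $N\mathcal T_g(t)$, with $t$ of order $nd/N$. Their thresholds differ by a factor of order $n\log N$.

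**Remark 3.** The construction sets some old links to zero. If all old links are required to persist, give these links arbitrarily small nonzero weights. The bounds are unchanged by continuity.

## VI. The Minimax Record Length

To solve Problem 1, we must find how much of the score can be lost by trimming. This is a Remez-type inequality for rational functions.

**Lemma 5.** For a model of local order $n$ with $G_{ij}\ge\kappa$, and for $0<t\le1/4$,

$$
\mathcal T_g(t)\ge\min\Big\{\frac{\kappa^2}2,\ t\Big(\frac{\kappa^2}{Ct}\Big)^{4n}\Big\}.
$$

*Proof.* We first show that

$$
g^\downarrow(s)\le(Cu/s)^{4n}g^\downarrow(u),\qquad 0<s\le u\le1/2. \tag{16}
$$

We may assume $g^\downarrow(s)>g^\downarrow(u)$. The set $E=\{g\ge g^\downarrow(s)\}$ has measure at least $s$. It lies in the open set $O=\{g>g^\downarrow(u)\}$, which has measure at most $u$.

The maximal dyadic arcs in which $O$ has density above $1/2$ cover $O$ and have total measure at most $2u$. In one of them, $E$ has density at least $s/(2u)$. Let $J$ be the parent of that arc. In $J$, the set $E$ has density at least $s/(4u)$, and the complement of $O$ has density at least $1/2$.

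For $\beta\in\mathbb C$, put $M_\beta=\sup_{z\in J}|z-\beta|$. Then

$$
|\{z\in J:|z-\beta|\le\epsilon M_\beta\}|\le C\epsilon|J|.
$$

Indeed, if $\epsilon\le1/2$ and this set is nonempty, then $M_\beta\le2\operatorname{diam}J$. Integrating the estimate shows that the average of $\log|z-\beta|$ over a subset of $J$ of density at least $\varrho$ lies between $\log(\varrho M_\beta)-C$ and $\log M_\beta$.

Now $g=P_{ij}P_{ji}/(P_{ii}P_{jj})$ is a constant times a ratio of two products, each with at most $4n$ factors $|z-\beta|$. Subtract the average of $\log g$ over $J\setminus O$ from its average over $E\cap J$. The difference is at least $\log(g^\downarrow(s)/g^\downarrow(u))$. Each numerator factor contributes at most $C$, and each denominator factor at most $\log(u/s)+C$. This proves (16).

If $\mathcal T_g(t)<\kappa^2/2$, then (16) with $u=2t$ gives

$$
\frac{\kappa^2}2\le\int_0^t\min\{1,(Ct/s)^{4n}g^\downarrow(2t)\}\,ds\le Ct\,g^\downarrow(2t)^{1/(4n)}.
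$$

Since $\mathcal T_g(t)\ge t\,g^\downarrow(2t)$, the claim follows. ∎

We can now prove the main result.

**Theorem 3.** Let the old graph be arbitrary. Let $i,j$ be nonadjacent nodes that are joined by a path and have smaller degree $d\ge5$. Let $n\ge2$, $0<\kappa<1$ and $\ell=\log(nd/\kappa)$. Then

$$
c\Big[nd+\frac{n\,d^{1-\frac1{4n}}}{\kappa^2}\Big]\le N_{\rm AR}\le N_{\rm ARMA}\le C\Big[n(d+\ell)+\frac{n\,(d+\ell)^{1-\frac1{4n}}\,\ell^{\frac1{4n}}}{\kappa^2}\Big].
$$

The two sides differ by a factor of at most $C\ell$, and by at most $C\ell^{1/(4n)}$ when $d\ge\ell$.

*Proof. Upper bound.* Apply Theorem 1 with $|\mathcal F|=1$, $D=(2n+1)d$ and $\alpha=1/4$. Put $\bar D=2D+8n+L$, and use Lemma 5 with $t=\bar D/N$. Since $\bar D\ge L$, condition (6) holds whenever

$$
N\ge4\bar D\qquad\text{and}\qquad N\kappa^2\ge C\bar D^{1-1/(4n)}L^{1/(4n)}.
$$

Take $N$ to be the stated upper bound, rounded up, with leading constant $C'$. Then $L\le Cn(\ell+\log C')$, so both inequalities hold when $C'$ is large enough.

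*Lower bound.* Let $N=N_{\rm AR}$. Theorem 2, applied to a constant matrix $B$ of score $\kappa$, gives $N>2R\ge nd/12$.

Suppose first that $k_0\ge10$. Put

$$
p=\min\{n,\lfloor k_0/10\rfloor\},\qquad t=\frac{k_0}{2N},\qquad\delta=\frac t3\Big(\frac p{k_0}\Big)^{1/(4p)},
$$

and take

$$
B_{11}=B_{22}=|1-e^{\mathrm i\theta}|^{2p}+2\delta^{2p},\qquad B_{12}=\delta^{2p}.
$$

Then $g^\downarrow(s)\le(\delta/s)^{4p}$, and hence

$$
N\mathcal T_g(t)\le\frac{k_0}p\Big(\frac\delta t\Big)^{4p}=3^{-4p}<\frac1{32}.
$$

Since $t\le(k_0-5p)/N$, condition (14) holds, and every test has risk at least $3/4$ against this link. By the definition of $N$, its score must be less than $\kappa$.

On the other hand, $g\ge1/9$ for $|\theta|\le\delta$. Therefore $\kappa^2\ge\delta/(9\pi)$, that is,

$$
N\ge c\,k_0\,(p/k_0)^{1/(4p)}\kappa^{-2}.
$$

We have $cnd\le k_0\le nd$. If $p=n$, the factor $(p/k_0)^{1/(4p)}$ is at least $d^{-1/(4n)}$. Otherwise $p\ge k_0/20$, and this factor is at least an absolute constant. In both cases $N\ge cnd^{1-1/(4n)}\kappa^{-2}$.

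If $k_0<10$, then $nd$ is bounded by an absolute constant, and we only need $N\ge c\kappa^{-2}$. This is immediate for $\kappa>1/2$. For $\kappa\le1/2$, compare two white pairs with correlations $0$ and $\kappa$. Their relative entropy over $N$ samples is at most $CN\kappa^2$, and Pinsker's inequality gives the claim. ∎

**Remark 4.** Suppose that the old model is known exactly and that only the $\{i,j\}$ block receives a pseudo-polynomial update. Then Theorem 1 applies with $D=1$, and $O(n\kappa^{-2}\log(2n/\kappa))$ samples suffice. With the topology alone, Theorem 3 requires more samples by a factor of order at least $d^{1-1/(4n)}$, up to this logarithm.

## VII. Conclusions

We have determined, within one logarithmic factor, the minimax record length for detecting a new link in an ARMA graphical model with known old topology and unknown weights. The result holds for every topology, provided that the local order is at least two and that the endpoints are connected and have degree at least five. Both bounds are expressed through the trimmed partial coherence, which measures the part of a link's signal that the old network cannot erase.

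The lower bound uses resonances of arbitrarily long memory, so it does not rule out better rates under a known bound on the correlation time. The test (5) is a nonconvex search, and we do not claim that it is computationally efficient. An efficient version, the removal of the logarithm, and matching lower bounds for order one and for disconnected endpoints remain open.
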